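# Strong Models, Short Lists and Replicable Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for a string is strong if a short total program computes it from the string. Vereshchagin showed that strong models can be much worse than optimal ones. We characterize the classes of models in which this happens. For every class of sets of $n$-bit strings that has complexity $O(\log n)$, three properties are equivalent with accuracy $o(n)$:

1. every string has a strong model of minimal complexity in the class;
2. for every string, a short total program outputs a shortest *program* for a model from the class;
3. the class has a replicable estimator.

If the second property holds with accuracy $\varepsilon\ge\log n$, then the first holds with accuracy $O(\sqrt{n\varepsilon})$, and this bound is optimal. We give two applications. The theorem on short lists with short programs fails for every letter-by-letter distortion measure on finite alphabets, except in two degenerate cases. Noise that is uniform on a simple set and is added modulo 2 can be separated from every signal by strong models exactly when it is concentrated on few affine subspaces no larger than that set.

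## 1 Introduction

### 1.1 Strong models

A *model* for a string $x$ of length $n$ is a set $A\subset\{0,1\}^n$ containing $x$. It is an *$(i,j)$-description* of $x$ if its Kolmogorov complexity $C(A)$ is at most $i$ and $\log|A|\le j$. Among the models of a given size one looks for the simplest. If $C(A)+\log|A|$ is close to $C(x)$, then $A$ is called a sufficient statistic and is regarded as $x$ with the noise removed.

Vereshchagin [14, 15] argued that a model deserves this interpretation only if it can be obtained from the data by a program that always halts. Let $CT(A|x)$ be the least length of a total program mapping $x$ to $A$. The model $A$ is *$\varepsilon$-strong* for $x$ if $CT(A|x)\le\varepsilon$.

*Example 1* (from [14]). Form $x$ by appending $m$ random bits to a string $y$. The set of all $m$-bit extensions of $y$ is an $O(\log n)$-strong model for $x$, and its complexity is about $C(y)$. So this kind of noise can be removed by a total program, whatever $y$ is.

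The main result of [14] is that some strings have a sufficient statistic much simpler than all their strong sufficient statistics. Strings whose strong models are much worse than their best models are now called *strange*, and strings without such a gap are called *normal* [15, 16]. Milovanov [9] showed that normal strings realize approximately every possible trade-off between the complexity and the size of models.

### 1.2 Classes of models

The model constructed in [14] is an unstructured set obtained by a probabilistic argument. In statistics and in lossy compression, models come from a class fixed in advance, such as the Hamming balls of a given radius. Algorithmic statistics for such classes was developed by Vereshchagin and Vitányi [17]. Our first question is: *which classes have strange strings?*

A simple partition has none. Indeed, strong models are essentially the cells of simple partitions [9, 15]; see [2] for partitions into orbits. But a class with heavily overlapping sets may still have no strange strings, because one model can be replaced by another.

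### 1.3 Programs instead of models

There is a way around strong models. A total program need not print the model. It may print a short *program* for the model without running it, and that program may take arbitrarily long to halt.

This is surprisingly powerful. Bauwens, Makhlin, Vereshchagin and Zimand [3] proved that from any string one can compute a list of polynomial size containing an almost shortest program for it. Teutsch [13] did this in polynomial time, and Bauwens and Zimand [4] obtained an almost optimal probabilistic polynomial-time compressor, given a target length. These results concern lossless compression, that is, the class of singletons. Our second question is: *to which classes does the theorem on short lists extend?*

### 1.4 Replicable estimators

Both answers involve a notion that does not mention computability. An *estimator* assigns to each string a model from the class that contains it. Two statisticians independently draw one string each from the same source, which is supported on an unknown model of the class. They apply the same randomly chosen estimator. We ask for the largest probability of equal answers that can be guaranteed for all sources, and write it as $2^{-d}$. This is a low-probability version of the replicability of Impagliazzo, Lei, Pitassi and Sorrell [8].

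*Example 2.* If the class is a union of $M$ partitions, choosing one of them at random shows that $d\le\log M$.

Now take the class of lines in a plane over a field with $q=2^{n/2}$ elements, and let the source be a random line. An estimator recovers this line from one point with probability $1/(q+1)$. Otherwise the two answers can agree only if the two points coincide. Hence $d\ge n/2-1$.

### 1.5 Our results

Consider a class of complexity $O(\log n)$. Up to a constant factor and an additive $O(\log n)$, the number $d$ is the best accuracy with which all strings have strong optimal models (Theorem 1). This answers the first question.

Our main result answers the second. If total programs find shortest programs for models of all strings with accuracy $\varepsilon\ge\log n$, then $d=O(\sqrt{n\varepsilon})$ (Theorem 2). So short lists exist with accuracy $o(n)$ exactly when strong models do. The square root cannot be improved (Theorem 3).

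We then classify two families. Among letter-by-letter distortion measures on finite alphabets, only two degenerate kinds admit short lists (Theorem 4). Among uniform noises added modulo 2, essentially the only removable ones are mixtures of few noises of the kind in Example 1, each in its own affine coordinates (Theorem 5). The latter result uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7].

Several ideas come from earlier work. Lemma 2 develops the construction of [14], in which a set is chosen repeatedly and each change is charged to the opponent. The groupings in that lemma are a form of the common information of Gács and Körner [6]; compare [5]. Theorem 1(a) is analogous to Zamir's bound on the rate loss in Wyner–Ziv coding [18]. The halving argument in the proof of Theorem 3 comes from on-line matching [10]. The expansion estimate in the proof of Theorem 4 is of a classical kind [1].

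## 2 Preliminaries

Logarithms are binary, and $n\ge2$. Finite objects are identified with their codes. We fix a machine $U$ that simulates any other machine when a suitable prefix is added to the program. Then $C(x|y)$ is the least length of $p$ with $U(p,y)=x$. For $CT(x|y)$ we require in addition that $U(p,z)$ be defined for all $z$. A *program for* $x$ prints $x$ on the empty input. Unless stated otherwise, constants depend only on $U$.

We freely use the following facts (see [11]).

- Fewer than $2^{k+1}$ objects have complexity at most $k$.
- Programs can be composed with logarithmic overhead, and composition preserves totality.
- The set of programs of length at most $l$ that halt on all $n$-bit inputs can be found from $n$, $l$ and its cardinality. The cardinality takes $l+1$ bits.

We also need two published results.

**Short lists** [3]. *Every string $u$ has a program $p$ with $|p|\le C(u)+O(1)$ and $CT(p|u)=O(\log(|u|+2))$.*

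For $M\subset\mathbb F_2^n$, let $E(M)$ be the number of quadruples in $M^4$ with zero sum.

**Sets of large energy.** *If $M$ is nonempty, $r\ge1$ and $E(M)\ge2^{-r}|M|^3$, then some affine subspace of cardinality at most $|M|$ contains at least $2^{-O(r)}|M|$ elements of $M$.*

This combines two theorems. By the Balog–Szemerédi–Gowers theorem [12, Section 2.5], there is $M'\subset M$ with $|M'|\ge2^{-O(r)}|M|$ and $|M'+M'|\le K|M'|$, where $K=2^{O(r)}$. By [7], such an $M'$ is covered by at most $2K^{12}$ cosets of a subspace of cardinality at most $|M'|$.

## 3 Results

We allow the models we compete with to differ from the models we output. Let $\mathcal A$ and $\mathcal B$ be nonempty families of nonempty subsets of $\{0,1\}^n$. Let $X$ be the union of $\mathcal A$, and assume that $\mathcal B$ covers $X$. The basic case is $\mathcal A=\mathcal B$. The families may be doubly exponential in size. Put
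$$\sigma=C(\mathcal A,\mathcal B)+\log n,\qquad C_{\mathcal A}(x)=\min\{C(A)\mid x\in A\in\mathcal A\}.$$
If the families are computable from $n$, then $\sigma=O(\log n)$.

An *estimator* is a function $f:X\to\mathcal B$ with $x\in f(x)$ for all $x$. A *source* is a nonempty subset of a member of $\mathcal A$. Define $d=d(\mathcal A,\mathcal B)$ by
$$2^{-d}=\max_{\Phi}\ \min_{T}\ \Pr[f(x)=f(x')].$$
Here $\Phi$ ranges over distributions on estimators and $T$ over sources. The estimator $f$ is drawn from $\Phi$, the strings $x,x'$ are uniform in $T$, and all three are independent. Thus $2^{-d}$ is the value of a finite zero-sum game with rational payoffs. Since $x=x'$ with probability at least $2^{-n}$, we have $0\le d\le n$.

**Theorem 1.**

*(a) Whenever $x\in A\in\mathcal A$, there is $B\in\mathcal B$ containing $x$ such that both $CT(B|x)$ and $CT(B|A)$ are at most $d+O(\sigma)$. In particular, every $x\in X$ has a $(d+O(\sigma))$-strong model in $\mathcal B$ of complexity at most $C_{\mathcal A}(x)+d+O(\sigma)$.*

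*(b) For every natural $l\le n$ there is $x\in X$ with $C_{\mathcal A}(x)\le l+O(\sigma)$ such that all its $l$-strong models in $\mathcal B$ have complexity at least $d-2l-3$.*

To treat programs for models we use a generous definition, which covers randomized compressors as well as short lists. Say that $x$ is *$\varepsilon$-compressible to $m$ bits in $\mathcal B$* if some total program of length at most $\varepsilon$ maps $x$ to a nonempty list with the following property. At least a fraction $2^{-\varepsilon}$ of its entries are programs of length at most $m$ for members of $\mathcal B$ containing $x$. The list may be arbitrarily long and may have repetitions, and its other entries need not halt.

**Theorem 2.** *Let $1\le k\le n$ be an integer and let $\varepsilon\ge\sigma$. Assume that every $x\in X$ with $C_{\mathcal A}(x)\le k$ is $\varepsilon$-compressible to $k+\varepsilon$ bits in $\mathcal B$. Then*
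$$d=O(k+\varepsilon n/k).$$

The assumption concerns a single level of complexity, while the conclusion concerns the whole class. Taking $k=\lceil\sqrt{n\varepsilon}\,\rceil$ and applying Theorem 1(a) gives the following.

**Corollary 1.** *Let $\sigma\le\varepsilon\le n$. If every $x\in X$ is $\varepsilon$-compressible to $C_{\mathcal A}(x)+\varepsilon$ bits in $\mathcal B$, then every $x\in X$ has an $O(\sqrt{n\varepsilon})$-strong model in $\mathcal B$ of complexity at most $C_{\mathcal A}(x)+O(\sqrt{n\varepsilon})$.*

Conversely, strong models give compression (Lemma 1 below). So we obtain the announced equivalence.

**Corollary 2.** *For a sequence of pairs of classes with $\sigma=O(\log n)$, the following are equivalent.*

1. *For some $\varepsilon=o(n)$, every $x\in X$ has an $\varepsilon$-strong model in $\mathcal B$ of complexity at most $C_{\mathcal A}(x)+\varepsilon$.*
2. *For some $\varepsilon=o(n)$, every $x\in X$ is $\varepsilon$-compressible to $C_{\mathcal A}(x)+\varepsilon$ bits in $\mathcal B$.*
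3. $d=o(n)$.

By Theorem 1, conditions 1 and 3 remain equivalent when $o(n)$ is replaced by $O(\log n)$. At that accuracy condition 2 is strictly weaker. Indeed, the square root is optimal throughout the range.

**Theorem 3.** *There is a constant $c$ such that for all integers $n,b$ with $c\log n\le b\le n/c$ there is a class $\mathcal A=\mathcal B$ of complexity $O(\log n)$ with the following properties.*

*(a) For every $x\in X$ there is a program $p$ for a member of $\mathcal A$ containing $x$ such that $CT(p|x)=O(\log n)$ and $|p|\le C_{\mathcal A}(x)+b+O(\log n)$.*

*(b) $d=\Omega(\sqrt{nb})$.*

Our first application is to lossy compression. Fix finite alphabets $\Sigma,\Gamma$, a rational $D\ge0$, and a distortion function $\rho:\Sigma\times\Gamma\to\mathbb Q_{\ge0}$ with $\min_b\rho(a,b)=0$ for every $a$. The ball with center $y\in\Gamma^n$ consists of all $x\in\Sigma^n$ with $\sum_i\rho(x_i,y_i)\le Dn$. Let $\mathcal A=\mathcal B$ be the class of nonempty balls, with words encoded by $O(n)$ bits.

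Call the pair $(\rho,D)$ *degenerate* in either of two cases.

- For every distribution of $a\in\Sigma$, some fixed letter $b$ has $\mathbb E\rho(a,b)\le D$. Then every word is close enough to a constant word.
- $D=0$, and the inclusion-maximal sets among $Z_b=\{a\mid\rho(a,b)=0\}$ form a partition of $\Sigma$. Then the task is lossless compression after some letters are identified.

**Theorem 4.** *If $(\rho,D)$ is degenerate, every word $x$ has an $O(\log n)$-strong ball of complexity at most $C_{\mathcal A}(x)+O(\log n)$. Otherwise there are $c,\gamma>0$ such that, for all large $n$ and all integers $k$ with $c\log n\le k\le\gamma n$, some word lies in a ball of complexity at most $k$ but is not $\gamma k$-compressible to $(1+\gamma)k$ bits in the class of balls. The constants depend on $\rho$ and $D$.*

Our second application returns to the setting of [14], where arbitrary sets are allowed as strong models. Let $N\subset\{0,1\}^n$ be nonempty. We observe $x=y\oplus z$, where $y\in\{0,1\}^n$ is a signal and the noise $z$ is uniform in $N$. If $N$ is simple, the set $y\oplus N$ is a description of $x$ with parameters about $(C(y),\log|N|)$. When does $x$ have a strong description with these parameters?

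Let $\delta_N(t)$ be the largest fraction of $N$ that can be covered by at most $2^t$ affine subspaces, each of cardinality at most $|N|$.

**Theorem 5.** *Put $\sigma=C(N)+\log n$.*

*(a) For every natural $t\le n$ and every $y$, with probability at least $\delta_N(t)$ the string $x$ has a $(t+O(\sigma))$-strong $(C(y)+t+O(\sigma),\log|N|)$-description.*

*(b) There is a constant $c$, independent of $n$ and $N$, such that for every integer $\varepsilon\ge\sigma$ some signal $y$ has the following property. With probability at least $1-\delta_N(c\varepsilon)-2^{-\varepsilon}$, the string $x$ has no $\varepsilon$-strong $(C(y)+\varepsilon,\log|N|+\varepsilon)$-description, and it is not $\varepsilon$-compressible to $C(y)+\varepsilon$ bits in the class of all sets of cardinality at most $2^\varepsilon|N|$.*

No square root is lost here, so Theorem 5 is a characterization even at logarithmic accuracy.

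*Remark 1.* Corollaries 1 and 2 are statements about all strings of a class. They do not say that an individual compressible string has a strong model. We also make no claim about running time: the estimators in Theorem 1(a) are found by exhaustive search.

## A Appendix: Proofs

The first lemma turns strong models into short programs.

**Lemma 1.** *Let $|x|=n$ and $\varepsilon\ge\log n$.*

*(a) If $|u|=O(n)$, $CT(u|x)\le\varepsilon$ and $C(B|u)\le\varepsilon$, then $B$ has a program $p$ with $|p|\le C(u)+O(\varepsilon)$ and $CT(p|x)=O(\varepsilon)$.*

*(b) If $B$ is an $\varepsilon$-strong model for $x$, then $B$ has a program $p$ with $|p|\le C(B)+O(\varepsilon)$ and $CT(p|x)=O(\varepsilon)$.*

*Proof.* (a) Take the program for $u$ given by the theorem on short lists. Add a prefix of length $O(\varepsilon)$ that converts its output into $B$. The passage from $x$ to $u$, then to its program, then to $p$, is a composition of total programs of length $O(\varepsilon)$.

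(b) Let $q$ be a total program of length at most $\varepsilon$ mapping $x$ to $B$. Let $u$ be the first $n$-bit string with $U(q,u)=U(q,x)$. Then $CT(u|x)=O(\varepsilon)$, $C(B|u)\le\varepsilon$ and $C(u)\le C(B)+O(\varepsilon)$. Apply (a). ∎

### Proof of Theorem 1

(a) Draw $L=\lceil n2^{d+5}\rceil$ estimators $f_1,\dots,f_L$ independently from an optimal distribution. Let $\pi(x,x')$ be the probability that one such estimator takes equal values at $x$ and $x'$.

If $\pi(x,x')\ge2^{-d-1}$, then by the Chernoff bound the fraction of $i$ with $f_i(x)=f_i(x')$ is below $\pi(x,x')/2$ with probability at most $e^{-2n}$. There are at most $4^n$ pairs. So we can fix the estimators so that, for *all* pairs, this fraction is at least $\pi(x,x')/2-2^{-d-2}$.

Average over the pairs from a source $T$. We find that some $f_i$ takes equal values on at least a fraction $2^{-d-2}$ of these pairs. This $f_i$ is therefore constant on at least a fraction $2^{-d-2}$ of $T$. Fix the first sequence of $L$ estimators that has this last property for all sources. It is computable from $\mathcal A,\mathcal B$.

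Given $A\in\mathcal A$, apply the property repeatedly to the part of $A$ that is not yet covered. This computes a cover of $A$ by at most $\lceil n2^{d+2}\rceil$ sets of the form $f_i^{-1}(B)$. Choose one that contains $x$. Then $B=f_i(x)$ is obtained from $x$ by specifying $i$. It is obtained from $A$ by specifying a position in the cover. Both procedures can be made total, and each takes $d+O(\sigma)$ bits.

(b) Let $F$ be the set of programs of length at most $l$ that halt on all $n$-bit strings. If $F$ is empty, any element of the first member of $\mathcal A$ will do. Otherwise, for $q\in F$, let $f_q(x)=U(q,x)$ if this is a member of $\mathcal B$ containing $x$. If it is not, let $f_q(x)$ be the first such member.

Let $\Phi$ choose $f_q$ with $q$ uniform in $F$. By the definition of $d$, there are $T\subset A\in\mathcal A$ for which the probability of equal answers is at most $2^{-d}$. The first such pair has complexity at most $l+O(\sigma)$.

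Put $m=\lfloor d\rfloor-2l-2$. Suppose that every $x\in T$ has an $l$-strong model in $\mathcal B$ of complexity less than $m$. Then $T$ is covered by at most $|F|2^m$ sets $T\cap f_q^{-1}(B)$. By the Cauchy–Schwarz inequality, the squares of their relative sizes in $T$ sum to at least $1/(|F|2^m)$. So the probability of equal answers is at least
$$|F|^{-2}2^{-m}>2^{-m-2l-2}\ge2^{-d},$$
a contradiction. Theorem 1 is proved.

### Proof of Theorem 2

We first show that a compressor forces the data and the model to share about $k$ bits of common information, unless a single model already covers a large part of the data. We then fix these bits and repeat. There are $O(n/k)$ rounds, and each costs a factor $2^{-O(\varepsilon)}$ in the probability of agreement.

Let $P$ be a rational distribution on finitely many pairs $(y,x)$, where $y$ is a finite object and $x\in\{0,1\}^n$. The *mass* of a set $V\subset\{0,1\}^n$ is $\Pr[x\in V]$. A *grouping* is a function $h$ that assigns to each $y$ a possibly empty subset of $\{0,1\}^n$, so that any two of these subsets are equal or disjoint. We call the subsets *cells*. The *value* of the grouping is $\Pr[x\in h(y)]$.

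**Lemma 2.** *For every sufficiently large even constant $c_0$ the following holds. Let $k\le n$ and $\varepsilon\ge C(P,\mathcal B)+\log n$ be integers, and put $s=c_0\varepsilon$. Assume that*

*(i) every member of $\mathcal B$ has mass at most $2^{-k-s}$;*

*(ii) every grouping whose cells have mass at most $2^{s-k}$ has value at most $2^{-s}$.*

*Then there is $y$ of positive probability with $C(y)\le k$ such that, conditional on $y$, the string $x$ is $\varepsilon$-compressible to $k+\varepsilon$ bits in $\mathcal B$ with probability less than $2^{-\varepsilon}$.*

*Proof.* Note that $k>s$, since otherwise the grouping with the single cell $\{0,1\}^n$ violates (ii).

We merge all compressors into one. Let $F$ be the set of programs of length at most $\varepsilon$ that halt on all $n$-bit strings, and read every output as a nonempty list. Put
$$\nu(p|x)=2^{-\varepsilon-1}\sum_{q\in F}\bigl(\text{the fraction of entries of }U(q,x)\text{ equal to }p\bigr).$$
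Then $\sum_p\nu(p|x)\le1$ for every $x$.

Call $p$ *popular* if $\mathbb E\,\nu(p|x)>2^{s/2-k}$. There are at most $2^{k-s/2}$ popular strings. Let $w(y)$ be the maximum of $\mathbb E[\nu(p|x)\mid y]$ over unpopular $p$, and let $p(y)$ attain it. We claim that
$$\mathbb E\,w(y)\le2\cdot2^{-s/2}.\tag{1}$$

For unpopular $p$, let $V_p=\{x\mid\nu(p|x)\ge2^{-s/2}\}$. By Markov's inequality, $V_p$ has mass at most $2^{s-k}$. Each string lies in at most $2^{s/2}$ of these sets. Keep each string in just one of the sets containing it, chosen uniformly at random. This gives disjoint sets $V'_p\subset V_p$.

The map $y\mapsto V'_{p(y)}$ is a grouping, and its expected value is at least $2^{-s/2}\Pr[x\in V_{p(y)}]$. So (ii) gives $\Pr[x\in V_{p(y)}]\le2^{-s/2}$. Outside this event we have $\nu(p(y)|x)<2^{-s/2}$, and (1) follows.

Now run all programs of length at most $k+\varepsilon$ in parallel. Say that $x$ is *served* at a given moment if the programs that have already printed a member of $\mathcal B$ containing $x$ have total $\nu(\cdot|x)$-weight at least $2^{-2\varepsilon-1}$. Every string that is $\varepsilon$-compressible to $k+\varepsilon$ bits is eventually served.

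We choose $y$ in stages. At the start of a stage, let $W$ be the union of all members of $\mathcal B$ printed so far. By (i), its mass is at most $2^{\varepsilon+1-s}$. Take the first $y$ of positive probability such that
$$\Pr[x\in W\mid y]\le2^{-\varepsilon-1}\qquad\text{and}\qquad w(y)\le2^{3-s/2}.$$
Such a $y$ exists. By Markov's inequality the first condition fails with probability at most $2^{2\varepsilon+2-s}\le1/2$, and by (1) the second fails with probability at most $1/4$. The stage ends when the served strings have conditional probability at least $2^{-\varepsilon}$ given $y$.

Suppose that a stage ends. Then the served strings outside $W$ have conditional probability at least $2^{-\varepsilon-1}$. All programs serving them halted during this stage. Therefore
$$\sum_{p\text{ halted during the stage}}\mathbb E[\nu(p|x)\mid y]\ \ge\ 2^{-3\varepsilon-2}.$$
So either a popular program halted during the stage, or at least $2^{s/2-3\varepsilon-5}$ programs did. Each program halts only once. Hence the number of completed stages is at most
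$$2^{k-s/2}+\frac{2^{k+\varepsilon+1}}{2^{s/2-3\varepsilon-5}}\le2^{k-s/2+4\varepsilon+7}.$$

The $y$ chosen in the last stage satisfies the required bound on the probability of compression. It is determined by the number of that stage together with $P,\mathcal B,n,k,\varepsilon,s$ and $|F|$. Thus $C(y)\le k-s/2+O(\varepsilon)$. The hidden constant does not depend on $c_0$, because $s<n$. For large $c_0$ we get $C(y)\le k$. ∎

Fix such a $c_0$. The assumption of Theorem 2 stays true when $\varepsilon$ increases. So we may assume that $\varepsilon$ is an integer exceeding a large constant multiple of $\sigma$. Put $s=c_0\varepsilon$. If $k<4s+2$, the conclusion follows from $d\le n$. Assume therefore that
$$\Delta=k-2s-1\ge k/2.$$

Call a rational distribution on pairs $(A,x)$ with $x\in A\in\mathcal A$ *admissible*. We claim that every admissible distribution violates (i) or (ii).

Suppose not. Both conditions are decidable, so the first admissible $P$ that satisfies them can be computed from $\mathcal A,\mathcal B,k,s$. Then $C(P,\mathcal B)+\log n=O(\sigma)$, which is at most $\varepsilon$. Lemma 2 gives a set $A\in\mathcal A$ with $C(A)\le k$ and an element of $A$ that is not $\varepsilon$-compressible to $k+\varepsilon$ bits. This contradicts the assumption of the theorem.

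The claim holds for distributions of arbitrary complexity, so we can iterate it. Let $a(P)$ be the largest value of a grouping each of whose cells is contained in a member of $\mathcal B$.

**Lemma 3.** *Let $r$ be a natural number, and let $P$ be an admissible distribution under which $x$ takes at most $2^{r\Delta}$ values. Then $a(P)\ge2^{-k-s-r(s+1)}$.*

*Proof.* We use induction on $r$. For $r=0$ there is only one string. It lies in a member of $\mathcal B$, so $a(P)=1$.

Let $r>0$. If (i) fails for some $B\in\mathcal B$, use the grouping with the single cell $B$. Otherwise there is a grouping $h$ of value more than $2^{-s}$ whose cells have mass at most $2^{s-k}$.

Delete from the cells all strings of probability less than $2^{-r\Delta-s-1}$. The value remains at least $2^{-s-1}$. Each cell now has at most
$$2^{s-k}\cdot2^{r\Delta+s+1}=2^{(r-1)\Delta}$$
elements.

For a cell $V$, let $P_V$ be $P$ conditioned on the event "$h(A)=V$ and $x\in V$". Let $h_V$ be a grouping that attains $a(P_V)$. If the event has probability zero, let $h_V$ be identically empty. Define
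$$h'(A)=V\cap h_V(A),\qquad\text{where }V=h(A).$$
Sets arising from different $V$ are disjoint, and sets arising from the same $V$ are equal or disjoint. So $h'$ is a grouping, and its cells are contained in members of $\mathcal B$. Its value is
$$\sum_V\Pr[h(A)=V,\ x\in V]\;a(P_V)\ \ge\ 2^{-s-1}\cdot2^{-k-s-(r-1)(s+1)}$$
by the induction hypothesis. ∎

Take $r=\lceil n/\Delta\rceil\le3n/k$. Lemma 3 shows that $a(P)\ge2^{-t}$ for all admissible $P$, where $t=O(k+\varepsilon n/k)$.

By the minimax theorem, there is a rational distribution on sources $T$ against which every estimator gives equal answers with probability at most $2^{-d}$. For each source choose $A_T\in\mathcal A$ containing it. Let $P$ be the distribution of $(A_T,x)$, where $x$ is uniform in $T$, and let $h$ attain $a(P)$.

The cells of $h$ are disjoint and lie in members of $\mathcal B$. So some estimator is constant on each cell. For this estimator, Jensen's inequality gives
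$$2^{-d}\ \ge\ \mathbb E\left[\left(\frac{|T\cap h(A_T)|}{|T|}\right)^2\right]\ \ge\ a(P)^2\ \ge\ 2^{-2t}.$$
Theorem 2 is proved.

### Proof of Theorem 3

A model will be a table, and a data string will show a few of its entries. These entries do not determine the table. However, one of them usually distinguishes it from the other *simple* tables.

Round $b$ down to a multiple of 4. For an integer $J\ge1$, put
$$Q=2^b,\qquad m=Jb/4,\qquad K=2(b+m+1).$$
Take the largest $J$ with $m+JK\le n$. Then $m=\Theta(\sqrt{nb})$. If $c$ is large, we also have $12J\le\sqrt Q$ and $2^m>48$. Call the numbers $1,\dots,Q$ *positions*.

**Lemma 4.** *One can assign a tuple of positions $(i_1(w),\dots,i_J(w))$ to each $w\in\{0,1\}^m$, and a table $\tau_y:\{1,\dots,Q\}\to\{0,1\}^K$ to each $y\in\{0,1\}^{2JK}$, so that the following hold.*

*(a) For every set of at most $12J$ positions, at most 48 strings $w$ have all their positions in that set.*

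*(b) For every set $S$ of at most $2^{m+1}$ indices $y$, there are at least $(Q-6J)|S|$ distinct pairs $(i,\tau_y(i))$ with $y\in S$.*

*Proof.* Choose all positions and table entries independently and uniformly.

(a) A tuple falls into a fixed set of $12J$ positions with probability at most $Q^{-J/2}$. So the probability of failure is at most $Q^{12J}\,2^{49m}\,Q^{-49J/2}=Q^{-J/4}<1/2$.

(b) Fix $S$ of size $t\ge1$ and expose its $Qt$ entries one at a time. Given the past, each entry repeats an earlier pair with probability at most $t2^{-K}$. The probability of at least $6Jt$ repetitions is therefore at most
$$\binom{Qt}{6Jt}(t2^{-K})^{6Jt}\le(Qt2^{-K})^{6Jt}\le2^{-3JKt}.$$
There are at most $2^{2JKt}$ such sets $S$, and $\sum_{t\ge1}2^{-JKt}<1/2$. ∎

Fix the first such assignment. It is computable from $n$ and $b$. The data strings are the tuples $(w,v_1,\dots,v_J)$ with $|w|=m$ and $|v_j|=K$, padded with zeros to length $n$. The class consists of the sets
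$$A_y=\{(w,\tau_y(i_1(w)),\dots,\tau_y(i_J(w)))\mid w\in\{0,1\}^m\}$$
and of the sets $B_w$ of all data strings with first component $w$.

We prove item (b) of the theorem first. By Lemma 4(b), two tables with different indices agree in at most $12J$ positions. By Lemma 4(a), the corresponding models have at most 48 common elements; in particular, they are distinct. Also $|A_y\cap B_w|=1$.

Let $y$ be uniform, let $x,x'$ be independent and uniform in $A_y$, and let $f$ be any estimator. There are $2^{2JK+m}$ equally likely pairs $(y,x)$. At most $2^{m+JK}$ of them, one for each data string, satisfy $f(x)=A_y$. For every other pair, $x'\in f(x)$ with probability at most $48\cdot2^{-m}$. Thus
$$\Pr[f(x)=f(x')]\le2^{-JK}+48\cdot2^{-m}\le2^{6-m},$$
and $d\ge m-6$.

For item (a), let $x=(w,v_1,\dots,v_J)$ and $k=C_{\mathcal A}(x)$. By Lemma 1(a), it suffices to find a string $u$ of length $O(n)$ such that

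- $CT(u|x)=O(\log n)$;
- $C(u)\le k+b+O(\log n)$;
- some model for $x$ from the class has complexity $O(\log n)$ given $u$.

If $k>m$ or $C(B_w)=k$, take $u=w$ and the model $B_w$. Otherwise $x\in A_y$ for some $y$ with $C(A_y)=k\le m$.

Enumerate all $y'$ with $C(A_{y'})\le k$ as a sequence $S_0$ without repetitions. Given a sequence $S_r$, call a position $i$ *old* for its element $y'$ if an earlier element of $S_r$ has the same table entry at $i$. Let $S_{r+1}$ be the subsequence of elements that have more than $12J$ old positions. Each $S_r$ can be enumerated given $n,b,k,r$.

By Lemma 4(b), the total number of old positions of the elements of $S_r$ is at most $6J|S_r|$. Hence $|S_{r+1}|\le|S_r|/2$. So $y$ belongs to $S_r$ but not to $S_{r+1}$ for some $r\le m+1$. Consider the positions that are old for $y$ in this $S_r$.

Suppose first that some $i_j(w)$ is not old. Take $u=(i_j(w),v_j)$. A total program that knows $n,b,j$ computes $u$ from $x$. The string $u$ is also determined by $A_y$ and a position, so $C(u)\le k+b+O(\log n)$. Finally, $y$ is the first element of $S_r$ whose table has the entry $v_j$ at position $i_j(w)$. Hence $C(A_y|u)=O(\log n)$.

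Suppose now that all positions of $w$ are old. There are at most $12J$ old positions, and they can be computed from $A_y$ and $n,b,k,r$. By Lemma 4(a), they leave at most 48 possibilities for $w$. So $C(w)\le k+O(\log n)$, and we again take $u=w$ and the model $B_w$. Theorem 3 is proved.

### Proof of Theorem 4

In the first degenerate case, the balls centered at constant words give an estimator with at most $|\Gamma|$ values. So $d\le\log|\Gamma|$. In the second case, the maximal balls form a partition, so $d=0$. In both cases Theorem 1(a) applies.

Assume that $(\rho,D)$ is not degenerate. It suffices to prove that $d=\Omega(n)$. Indeed, apply Theorem 2 with $\varepsilon=\gamma k$, which is at least $\sigma$ when $c$ is large enough in terms of $\gamma$. If the required word did not exist, we would get $d=O(\gamma n)$. This is false for small $\gamma$.

We first construct a random pair of letters $(a,b)$ with three properties.

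1. $\mathbb E\rho(a,b_0)>D$ for every fixed letter $b_0$.
2. Either $\mathbb E\rho(a,b)<D$, or $\rho(a,b)=0$ always.
3. Draw $a'$ as a conditionally independent copy of $a$ given $b$. The resulting Markov chain $a\to a'$ is irreducible on the support of $a$.

If $D>0$, some distribution of $a$ has property 1, and a small perturbation gives it full support. Let $b$ be a letter at zero distortion from $a$, except that with a small positive probability it is chosen uniformly from $\Gamma$.

If $D=0$, there are two distinct maximal sets $Z_{b_1},Z_{b_2}$ that intersect. Choose $b$ uniformly from $\{b_1,b_2\}$ and then $a$ uniformly from $Z_b$. Property 1 holds because no $Z_{b_0}$ contains both sets. Property 3 holds because they intersect.

Let $(x,y,x')$ consist of $n$ independent copies of $(a,b,a')$, and let $\mu$ be the distribution of $x$. By property 1 and Hoeffding's inequality, there is $\eta>0$ such that every ball has $\mu$-measure at most $2^{-\eta n}$.

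The transition operator of the chain $a\to a'$ is self-adjoint and positive semidefinite. Take an orthonormal eigenbasis containing the constant function 1, and let $M$ bound the absolute values of its members. By property 3, the other eigenvalues are at most some $\lambda\in(0,1)$.

Expand the indicator of a set $V$ in the product basis. A basis function with $i$ nonconstant factors has eigenvalue at most $\lambda^i$, and its coefficient has absolute value at most $M^i\mu(V)$. By Parseval's identity, for every $\theta\in(0,1)$,
$$\Pr[x\in V,\ x'\in V]\le\lambda^{\theta n}\mu(V)+\mu(V)^2\sum_{i\le\theta n}\binom ni(|\Sigma|M^2)^i.$$
Choose $\theta$ so small that the last sum is at most $2^{\eta n/2}$. Each fiber of an estimator $f$ lies in a ball. Summing over the fibers gives
$$\Pr[f(x)=f(x')]\le\lambda^{\theta n}+2^{-\eta n/2}.\tag{2}$$

Now draw $f$ from an optimal distribution. Given $y$ and the joint type of $(x,y)$, the word $x$ is uniform on some set. This set is a source whenever the type has distortion at most $D$. By property 2, such types have total probability at least $1/2$ for large $n$.

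There are polynomially many types. By the Cauchy–Schwarz inequality, with probability at least $n^{-O(1)}$ the pairs $(x,y)$ and $(x',y)$ have the same type, and this type has distortion at most $D$. Given $y$ and this common type, $x$ and $x'$ are independent and uniform in a source. Thus
$$\Pr[f(x)=f(x')]\ge2^{-d}n^{-O(1)}.$$
Comparing with (2), we get $d=\Omega(n)$. Theorem 4 is proved.

### Proof of Theorem 5

(a) From $N$ and $t$ compute affine subspaces $a_i\oplus H_i$, $i\le2^t$, that attain $\delta_N(t)$. If $z\in a_i\oplus H_i$, take the model
$$x\oplus H_i=y\oplus a_i\oplus H_i.$$
It has at most $|N|$ elements. Given $N,t,i$, it is computed by a total program both from $x$ and from $y$.

(b) Put
$$\varepsilon'=c_1\varepsilon,\qquad s=c_0\varepsilon',\qquad t=c\varepsilon.$$
Here $c_1$ is a large integer constant, and the integer $c$ is chosen much larger than $c_0c_1$. We may assume that $t\le n$, since otherwise $\delta_N(t)=1$.

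Let $\mathcal B$ be the class of all nonempty sets of cardinality at most $2^\varepsilon|N|$. By Lemma 1(b), for large $c_1$, each of the two events that we must exclude makes $x$ $\varepsilon'$-compressible to $C(y)+\varepsilon'$ bits in $\mathcal B$.

Remove points from $N$ as follows. While some affine subspace of cardinality at most $|N|$ contains at least $2^{-t}|N|$ of the remaining points, remove the points of the first such subspace. There are at most $2^t$ steps, so the removed fraction is at most $\delta_N(t)$. Let $M$ be the remainder. We may assume that $|M|\ge2^{-\varepsilon}|N|$, since otherwise the statement is vacuous.

We claim that
$$E(M)<2^{-8s}|M|^3.\tag{3}$$
Otherwise, by the result on sets of large energy, an affine subspace of cardinality at most $|M|$ contains at least $2^{-O(s)-\varepsilon}|N|$ points of $M$. For large $c$ this is at least $2^{-t}|N|$, so the removal would not have stopped.

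Let $P$ be the distribution of $(y,y\oplus z)$, where $y$ is uniform in $\{0,1\}^n$ and $z$ is independent and uniform in $M$. Both $P$ and $\mathcal B$ are computable from $N,t,\varepsilon$. So $C(P,\mathcal B)+\log n=O(\sigma)$, with a constant independent of $c$ and $c_1$. This is at most $\varepsilon'$ for large $c_1$.

We apply Lemma 2 with $\varepsilon'$ in place of $\varepsilon$ and
$$k=n-\lceil\log|N|\rceil-\varepsilon-s.$$
Under $P$ the string $x$ is uniform, so condition (i) holds.

To check (ii), consider a grouping whose cells have mass at most $2^{s-k}$. Each cell $V$ satisfies
$$|V|\le2^{2s+\varepsilon+1}|N|\le2^{4s}|M|.$$
Let $E(V,M)$ count the solutions of $v\oplus v'=z\oplus z'$ with $v,v'\in V$ and $z,z'\in M$. The Cauchy–Schwarz inequality, the bound $E(V)\le|V|^3$ and (3) give
$$E(V,M)\le\sqrt{E(V)E(M)}\le2^{-4s}|V|^{3/2}|M|^{3/2}\le2^{-2s}|V|\,|M|^2.$$
Let $z'$ be an independent copy of $z$. By Jensen's inequality, the square of the value of the grouping is at most
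$$\sum_V\Pr[y\oplus z\in V,\ y\oplus z'\in V]=\sum_V\frac{E(V,M)}{2^n|M|^2}\le2^{-2s},$$
because the cells are disjoint. So (ii) holds.

Lemma 2 now gives a signal $y$ with $C(y)\le k$ such that, for all but a fraction $2^{-\varepsilon'}$ of $z\in M$, the string $y\oplus z$ is not $\varepsilon'$-compressible to $k+\varepsilon'$ bits in $\mathcal B$. Adding the points removed from $N$, the exceptional fraction is at most $\delta_N(t)+2^{-\varepsilon}$. Theorem 5 is proved.
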